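# Algorithms for Discovery of Approximate Markov Blankets with Arbitrarily Dependent Predictors and Perturbed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Markov boundaries arise when predictors carry equivalent information. The same dependence among predictors defeats the usual guarantees of fast variable selection methods. This paper shows that a small approximate Markov blanket can nevertheless be found efficiently when the effects of the causes receive a small random perturbation that leaves the distribution of the predictors unchanged.

The main result concerns a linear Gaussian response with an arbitrary set of $k$ causes among $p$ predictors. The covariance is unknown and may be singular. A polynomial-time algorithm finds an approximate Markov blanket with $\exp(O(\sqrt{\log p\,\log\log p}))=p^{o(1)}$ samples and selected variables. This holds, for example, when $k$, the *logarithm* of the signal-to-noise ratio, and the reciprocals of the perturbation size, accuracy and failure probability are polylogarithmic in $p$. Under a further strength condition, which lets only exact copies replace a cause, all Markov boundaries up to that size are found exactly.

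The second result concerns a binary response with observed binary causes, arbitrary interactions and perturbed main effects. For any distribution of bounded predictors, one Lasso regression with added noise selects an approximate Markov blanket in expectation. Its size and the sample size are polynomial in $k$, $\log p$ and the reciprocals of the perturbation size and accuracy.

**Keywords:** Markov blanket discovery, information equivalence, sparse linear regression, smoothed analysis

## 1. Introduction

A Markov blanket of a response $T$ is a set of predictors that makes the remaining predictors irrelevant to $T$. A Markov boundary is a minimal Markov blanket. Statnikov et al. (2013) gave evidence that real data often have many Markov boundaries, and introduced the family TIE\* to find them. They sought a method that is correct, complete, computationally efficient and sample efficient all at once. Their correctness proofs assume correct independence decisions, and their complexity estimates assume that the candidate sets stay small.

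These assumptions are hardest to justify when predictors are nearly equivalent. Even for a linear Gaussian response, and even for a single blanket, the general methods face a trade-off. Exhaustive search needs few samples but takes time about $p^k$. The guarantees of the Lasso need a sample size that grows polynomially with a condition number or with the signal-to-noise ratio. Both quantities can be enormous in a nearly deterministic system.

This paper overcomes the trade-off under an assumption on the response mechanism alone. The distribution of the predictors and the set of causes are chosen arbitrarily, and then the effect of each cause is slightly perturbed at random. This is smoothed analysis in the sense of Spielman and Teng (2004). It is also a quantitative form of the argument that unfaithful parameters are exceptional (Meek, 1995). Every deterministic relation among the predictors survives the perturbation, so exponentially many Markov boundaries may remain.

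There are three contributions.

*First*, for a linear Gaussian response, a polynomial-time algorithm finds an approximate Markov blanket from $p^{o(1)}$ samples under every covariance, for the parameter range in Definition 4 (Theorem 2). The signal-to-noise ratio enters only through its logarithm. To our knowledge, no earlier polynomial-time guarantee of this kind allows both the covariance and the set of causes to be arbitrary.

*Second*, suppose in addition that each cause has a non-negligible effect given any small set of predictors that excludes its exact copies. Then all small Markov boundaries are found exactly (Theorem 3).

*Third*, for a binary response with observed binary causes, an approximate Markov blanket is found in expectation with no exponential dependence on the number of causes, whatever their interactions (Theorem 4 and Corollary 1). The result extends to hidden causes that are well approximated by linear functions of the predictors with bounded $\ell_1$ norm.

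Section 2 defines the models and Section 3 reviews prior algorithms. Section 4 presents the new algorithms and their guarantees. Section 5 discusses the findings and their limitations. All proofs are in Appendix A.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

The predictors are $\boldsymbol X=(X_1,\dots,X_p)$ with $p\ge2$, and $\boldsymbol X_Z$ is the subvector indexed by a set $Z$. The data are $n$ independent observations of $(\boldsymbol X,T)$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant. Running times count operations on real numbers, including draws of Gaussian and exponential variables.

**Definition 1** ***Approximate Markov blanket:*** *A set $Z$ is an $\varepsilon$-Markov blanket of $T$ if the conditional mutual information satisfies $I(T;\boldsymbol X\mid \boldsymbol X_Z)\le\varepsilon$.*

A Markov blanket is the case $\varepsilon=0$. We call a predictor a *copy* of $X_s$ if it is almost surely a fixed nonzero multiple of $X_s$. In particular, $X_s$ is a copy of itself.

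### 2.2 Perturbed Effects

In both models the perturbation is drawn once, before the data, and is unknown to the algorithm. Probabilities in the theorems refer to the perturbation, the data and the algorithm's random choices.

**Definition 2** ***Perturbed Gaussian model:*** *The vector $\boldsymbol X$ is centered Gaussian with an arbitrary covariance, and $S$ is an arbitrary set of at most $k$ indices. The response is*

$$T=\sum_{s\in S}a_sX_s+\omega\,g_0,\qquad a_s=\bar a_s(1+\sigma g_s).$$

*Here $0<\sigma\le1$, and the numbers $\bar a_s$ are arbitrary subject to $0<|\bar a_s|\operatorname{sd}(X_s)\le A$. The noise level satisfies $0<\omega\le A$. The variables $g_s$ and the observation noise $g_0$ are independent standard Gaussians, independent of $\boldsymbol X$.*

We call $A/\omega$ the signal-to-noise ratio. The algorithm is given $k,\sigma,A,\omega$.

**Definition 3** ***Perturbed binary model:*** *The predictors and the causes $\boldsymbol H=(H_1,\dots,H_k)$ take values in $[-1,1]$ and have an arbitrary joint distribution. The response takes values in $\{-1,1\}$, and*

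$$\mathbb E[T\mid \boldsymbol X,\boldsymbol H]=f(\boldsymbol H)+\sum_{i=1}^k a_iH_i .$$

*The $a_i$ are independent and uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1$. The function $f$ is fixed and arbitrary, subject to the right side always lying in $[-1,1]$. A cause is observed if it equals one of the predictors.*

**Definition 4** ***Moderate quantity:*** *A quantity is moderate if it is at most $\exp\sqrt{\log p/\log\log p}$ for all large $p$.*

Every fixed power of $\log p$ is moderate.

### 2.3 Results Used in the Proofs

**Fact 1** (Davidson and Szarek, 2001). For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix all lie within $\sqrt d+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

**Fact 2** (Tibshirani and Taylor, 2012). For any design and any positive penalty, the Lasso fit is a Lipschitz function of the response vector. For almost every response vector, its Jacobian is the orthogonal projection onto the span of the active columns of any solution.

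**Fact 3** (Györfi et al., 2002, Chapter 9, with a union bound over supports). Let $|H|\le1$, and take $n\ge2$ independent observations of $(\boldsymbol X,H)$. With probability at least $1-1/n$, the following holds for every $d$ and every linear function of at most $d$ predictors, clipped to $[-1,1]$. Its population squared error for $H$ exceeds its empirical squared error by at most $C\sqrt{(d+1)\log(pn)/n}$.

## 3. Prior Algorithms for Learning Markov Blankets and Sparse Regressions

Table 1 summarizes guarantees for sparse linear responses. The last column refers to polylogarithmic $k$ and a signal-to-noise ratio as large as any power of $p$.

| Method | Any covariance | Any set of causes | Any coefficients | Polynomial time | $p^{o(1)}$ samples |
|---|:-:|:-:|:-:|:-:|:-:|
| Exhaustive search | + | + | + | − | + |
| Lasso with design conditions (Meinshausen and Bühlmann, 2006; Bickel et al., 2009) | − | + | + | + | + |
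| Lasso without design conditions (Chatterjee, 2013) | + | + | + | + | − |
| Preconditioning and feature adaptation (Kelner et al., 2021, 2023) | − | + | + | + | + |
| Random supports (Chandrasekaran et al., 2025) | + | − | + | + | + |
| Theorem 2 | + | + | perturbed | + | + |

*Table 1: Guarantees for sparse linear responses. A "+" means that the guarantee has the property.*

The closest result is that of Chandrasekaran et al. (2025). It gives small prediction error from $\operatorname{poly}(k,\log p)$ samples for an arbitrary design, provided that the set of causes is random. Our sample bound is larger, but the causes may lie in the most degenerate part of the design. When nothing is random, there is substantial evidence of computational hardness (Zhang et al., 2014; Foster et al., 2015; Gupte et al., 2024).

For nonlinear responses, backward elimination needs no distributional assumption but conditions on all predictors (Wang and Wang, 2020). Lee et al. (2026) treat interactions of order $k$ by searching over sets of $k$ variables. Kalai et al. (2009) and Chandrasekaran and Klivans (2025) avoid that search by perturbing a product distribution or a Markov random field on the predictors. Zhang et al. (2016) give conditions under which the Lasso selects the correct variables for a nonlinear target. Theorem 4 places no condition on the dependence among predictors.

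The first algorithm below borrows four ideas:

- screening by correlation (Fan and Lv, 2008);
- multiplicative reweighting (Clarkson, 1995);
- spreading out normalized vectors (Forster, 2002);
- adding noise to limit the effect of adaptive choices (Dwork et al., 2015).

The new ingredient is Lemma 2, which bounds what the algorithm learns about a coefficient in terms of its progress toward the corresponding cause.

## 4. Algorithms for Markov Blanket Induction with Perturbed Effects

### 4.1 Pseudo-Code and Trace

The algorithm Spread-and-Screen receives unit vectors $x_1,\dots,x_p$ and a vector $y$ in a Euclidean space. It also receives $k$ and $\sigma$, an accuracy $0<\eta\le A$, a noise bound $B\ge1$, and $0<\delta\le1/2$. Its parameters are

$$t^*=\Big\lceil 2\log\frac{A}{\sigma\eta\delta}+40\log\frac{e^2pk}{\delta}\Big\rceil,\qquad h=\sqrt{8\log(2pt^*/\delta)},\qquad M=\log(2h),$$

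$$F=\exp\sqrt{M\log(ep)},\qquad R=\frac{\log(ep)}{\log F},$$

$$Q=\sigma^{-1}\exp\!\big(20M(R+1+\log(k/\delta))\big),\qquad N=t^*FQ^2(2k/\delta+B)^2 .$$

Note that $h\ge2$, $M\ge1$ and $R\le\log(ep)$.

The algorithm maintains a selected set $Z$ and weights $w_j$, with total $W=\sum_{j=1}^p w_j$. Let $\Pi^\perp$ be the projection onto the orthogonal complement of $\operatorname{span}(x_Z)$, and put $r_j=\Pi^\perp x_j$. An index $j$ is *live* if $\|r_j\|>\eta/A$. For a live index, put $u_j=r_j/\|r_j\|$. These quantities are updated whenever $Z$ changes.

> **Algorithm Spread-and-Screen**
>
> 1. Set $Z\leftarrow\varnothing$, $\nu\leftarrow A$, and $w_j\leftarrow1$ for all $j$.
> 2. Repeat steps 3–7 for at most $t^*$ rounds.
> 3. *Spread.* While some live $i$ satisfies $\sum_{j\text{ live}}w_j\langle u_i,u_j\rangle^2>W/N^2$, add the first such $i$ to $Z$.
> 4. Draw a standard exponential variable $E$, and set $\nu\leftarrow\nu e^{-ME}$.
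> 5. Draw a standard Gaussian vector $\xi$, and set $\tilde y\leftarrow\Pi^\perp y+\nu\xi$.
> 6. *Screen.* Flag every live $j$ with $|\langle\tilde y,u_j\rangle|\ge h\nu$, and multiply its weight by $F$.
> 7. If $\nu\le\eta/Q$, leave the loop.
> 8. Output $Z$.

As an informal trace, let $X_j=U+\kappa V_j$, where $U,V_1,\dots,V_p$ are independent and $\kappa$ is tiny. All predictors are nearly equivalent. Step 3 selects enough of them to remove the common direction, after which the normalized residuals are nearly orthogonal. While $\nu$ is much larger than $\kappa$, nothing is flagged. Once $\nu$ falls well below $\kappa$, the causes stand out and gain weight. A live index with weight above $W/N^2$ meets the condition of step 3 through the term $j=i$ alone.

In general, each projection may expose new near-equivalences at a finer scale. The analysis covers every such hierarchy.

### 4.2 Analysis of the Algorithm Correctness

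The first lemma shows that step 3 is cheap, and that afterwards no vector correlates with much of the weight.

**Lemma 1** *One execution of step 3 adds at most $N^2(1+2\log(A/\eta))$ indices. When it ends, every vector $v$ satisfies*

$$\sum_{j\text{ live}}w_j\langle v,u_j\rangle^2\le W\|v\|^2/N .$$

The next two statements concern inputs of the form

$$y=\sum_{s\in S}a_sx_s+\zeta,\qquad a_s=\bar a_s(1+\sigma g_s),\qquad |S|\le k,\quad 0<|\bar a_s|\le A,\quad \|\zeta\|\le B\eta. \tag{1}$$

Everything in (1) is fixed and arbitrary, except for the independent standard Gaussians $g_s$.

Fix $s\in S$. Let $r_{s,t}$ and $\nu_t$ be the values of $r_s$ and $\nu$ at step 5 of round $t$. Let $b_t$ be the number of times that $s$ is flagged in rounds $1,\dots,t$. Put

$$J_0=(\sigma\bar a_s)^{-2},\qquad J_t=J_{t-1}+\|r_{s,t}\|^2/\nu_t^2 .$$

Thus $J_t$ measures how precisely the first $t$ rounds determine $a_s$.

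**Lemma 2** *Assume (1). With probability at least $1-\delta/k$, every round $t$ in which $s$ is live at step 5 satisfies*

$$\tfrac12\log(J_t/J_0)\le20M\big(b_t+\log(k/\delta)\big).$$

**Theorem 1** *Spread-and-Screen outputs at most*

$$D=\Big(\frac{t^*(2k/\delta+B)}{\sigma}\Big)^4\exp\Big(82\sqrt{M\log(ep)}+80M\log(ek/\delta)\Big) \tag{2}$$

*indices, and the corresponding vectors are linearly independent. Under (1), with probability at least $1-4\delta$, we have $\sum_s|a_s/\bar a_s|\le2k/\delta$ and*

$$|\bar a_s|\operatorname{dist}\big(x_s,\operatorname{span}(x_Z)\big)\le\eta\qquad\text{for every }s\in S .$$

To apply the algorithm to data, use the inner product $\langle u,v\rangle=n^{-1}\sum_tu_tv_t$. Discard zero columns, normalize the others, and let $y$ be the response column. Given $0<\varepsilon\le1$, run the algorithm with $2A$ in place of $A$ and with

$$\eta=\frac{\delta\omega\sqrt\varepsilon}{3k},\qquad B=\frac{6k}{\delta\sqrt\varepsilon}.$$

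In the next two theorems, $D$ is the value of (2) for these inputs.

**Theorem 2** *In the perturbed Gaussian model, let $n\ge CD\log(p/\delta)$. With probability at least $1-5\delta$, the output $Z$ is an $\varepsilon$-Markov blanket of $T$ with at most $D$ members, and*

$$|\bar a_s|\operatorname{sd}(X_s\mid\boldsymbol X_Z)\le2\eta\qquad\text{for every }s\in S .$$

*If $k$, $1/\sigma$, $1/\varepsilon$, $1/\delta$ and $\log(A/\omega)$ are moderate, then $D$ and the required sample size are both $\exp(O(\sqrt{\log p\,\log\log p}))$.*

No method can guarantee to select a cause itself, since a copy is indistinguishable from it. Theorem 2 guarantees that the selected variables reconstruct the contribution of each cause to below the noise level.

Exact recovery needs effects that are large enough to detect. The following condition compares partial effects with the noise level, in the spirit of the normalized edge strength of Misra et al. (2020). It does not bound the condition number of the covariance.

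**Theorem 3** *In the perturbed Gaussian model, let $0<\alpha\le1$ and take $\varepsilon=\alpha^2$. Assume that no two causes are copies of each other. Assume also that*

$$|\bar a_s|\operatorname{sd}(X_s\mid\boldsymbol X_Y)\ge\alpha\omega$$

*for every $s\in S$ and every set $Y$ of at most $D$ predictors that contains no copy of $X_s$.*

*Then Spread-and-Screen, followed by partial correlation tests, finds the class of copies of each cause with probability at least $1-7\delta$, from $O(D\log(p/\delta))$ samples. Almost surely, the Markov boundaries with at most $D$ members are exactly the sets that take one predictor from each of these classes.*

The output has the Cartesian product form used by the algorithm iTIE\* of Statnikov et al. (2013), so it can describe exponentially many boundaries.

### 4.3 Complexity Analysis

The selected vectors are linearly independent, so step 3 adds at most $n$ indices in the whole run. Testing its condition takes $O(p^2n)$ operations. The running time is therefore $O((n+t^*)p^2n)$. In Theorem 2 we have $t^*\le D\le n$. For moderate parameters and the stated sample size, the time is $p^{2+o(1)}$.

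### 4.4 A Simple Algorithm for Nonlinear Responses

Spread-and-Screen uses linearity to make the residual of $y$ shrink together with the residuals of the causes. For nonlinear responses a different argument applies, at the price of polynomial dependence on the accuracy.

Let $0<\varepsilon\le1/2$, $\lambda=\sigma\varepsilon/2$ and $\ell=\log(2pn^2)$. Take the least $n$ with $n\ge C\ell^2/(\lambda\varepsilon)^2$, and put $\tau^2=\lambda^2n/(8\ell)$. The columns $x_j$ are not normalized here.

> **Algorithm Noisy Lasso**
>
> 1. Add independent $N(0,\tau^2)$ noise to the $n$ responses, obtaining a vector $Y$.
> 2. Minimize $\frac12\|Y-\sum_j\beta_jx_j\|^2+\lambda\|\beta\|_1$, choosing a solution with linearly independent active columns.
> 3. Output $Z=\{j:\beta_j\ne0\}$.

Such a solution can be computed in polynomial time. Starting from any solution, move along linear dependencies among the active columns until none remains. By the optimality conditions, this preserves the objective.

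**Theorem 4** *In the perturbed binary model, Noisy Lasso uses $O\big(\sigma^{-2}\varepsilon^{-4}\log^2\frac p{\sigma\varepsilon}\big)$ samples, and*

$$\mathbb E|Z|=O\Big(\sigma^{-2}\varepsilon^{-2}\log\frac p{\sigma\varepsilon}\Big).$$

*For every cause $H_i$, observed or hidden, and every fixed $\gamma\in\mathbb R^p$,*

$$\mathbb E\operatorname{Var}(H_i\mid\boldsymbol X_Z)\le\mathbb E(H_i-\gamma\cdot\boldsymbol X)^2+\varepsilon(1+\|\gamma\|_1). \tag{3}$$

The conditional variance refers to a new observation. Although the algorithm regresses only on $T$, the selected set predicts each cause almost as well as any linear function of all the predictors with small $\ell_1$ norm.

**Corollary 1** *In the perturbed binary model, suppose that the causes take values in $\{-1,1\}$.*

*(a) If the causes are observed, then $\mathbb E\,I(T;\boldsymbol X\mid\boldsymbol X_Z)\le k\varepsilon\log(e/\varepsilon)$.*

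*(b) Suppose instead that each cause has a vector $\gamma_i$ with*

$$\mathbb E(H_i-\gamma_i\cdot\boldsymbol X)^2\le\varepsilon,\qquad\|\gamma_i\|_1\le L,\qquad\|\gamma_i\|_2^2\le\varepsilon/G,$$

*and that $v=(3+L)\varepsilon/2\le1/2$. Assign the predictors independently and uniformly to $G$ groups, and run Noisy Lasso in each group. The $G$ outputs are pairwise disjoint, and each satisfies $\mathbb E\,I(T;\boldsymbol X\mid\boldsymbol X_Z)\le kv\log(e/v)$.*

By part (a), an expected information loss of $\varepsilon_0$ costs $k^2\log p/(\sigma\varepsilon_0)^2$ selected variables, up to factors logarithmic in $k/(\sigma\varepsilon_0)$. Part (b) gives a setting that provably produces many disjoint and almost equally predictive signatures, as reported for gene expression data by Ein-Dor et al. (2005). Each signature reconstructs the same hidden causes.

## 5. Discussion

### 5.1 Main Findings

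In the two perturbed models, efficient discovery of an approximate Markov blanket needs neither the intersection property nor any incoherence or eigenvalue condition. Both algorithms look for variables that reconstruct the causes. This goal stays meaningful however many Markov boundaries there are.

### 5.2 Key Principles of Efficiency

A random coefficient is unlikely to cancel a correlation that was fixed in advance. An iterative algorithm, however, chooses its later correlations using the response, so they depend on the coefficients.

Spread-and-Screen sees the response only through Gaussian noise, which leaves a known amount of randomness in each coefficient. The random steps of $\nu$ make it unlikely that much of this randomness is used up without the cause being flagged. As long as the total weight stays below $ep$, a cause can be flagged at most $R$ times. The choice of $F$ balances the cost of a large multiplier against the cost of many flags, and this produces the square root in (2).

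Noisy Lasso needs no iteration. The correlation of its residual with any predictor is confined to $[-\lambda,\lambda]$. As the effect of an observed cause increases, its expected correlation grows at a rate close to the squared distance of that cause from the selected span. The distance must therefore be small for most values of the effect.

### 5.3 Limitations and Open Problems

The results are theoretical, and no experiments are reported. The constants in (2) are large, so the bound is below $p$ only for extremely large $p$. It is open whether $\operatorname{poly}(k,\log p)$ variables and samples suffice in Theorem 2.

The blankets are approximate and need not be minimal, except under the condition of Theorem 3. We do not enumerate boundaries that arise from equivalences between larger sets of variables.

The perturbation must leave the distribution of the predictors unchanged. In a causal reading, the models therefore exclude predictors that are effects of $T$. Extending the results to such predictors is a natural next step.

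## Appendix A. Proofs of Theorems and Lemmas

**Proof of Lemma 1:** The weights are constant during step 3. Put $\phi_j=1+\log(\|r_j\|^2A^2/\eta^2)$ for live $j$, and $\phi_j=0$ otherwise. Then

$$0\le\sum_jw_j\phi_j\le W\big(1+2\log(A/\eta)\big).$$

Adding $i$ multiplies $\|r_j\|^2$ by $1-\langle u_i,u_j\rangle^2$ for each live $j$. If $j$ stays live, $\phi_j$ falls by at least $\langle u_i,u_j\rangle^2$. If it does not, $\phi_j$ falls by at least $1$, which is no smaller. Each addition thus lowers $\sum_jw_j\phi_j$ by more than $W/N^2$. This proves the first claim.

Let $K=\sum_{j\text{ live}}w_ju_ju_j^{\top}$. When the step ends,

$$\|K\|^2\le\operatorname{tr}K^2=\sum_{i\text{ live}}w_i\sum_{j\text{ live}}w_j\langle u_i,u_j\rangle^2\le W^2/N^2 .$$

This proves the second claim. ∎

**Proof of Lemma 2:** Let $\mathcal F_t$ be generated by the coefficients other than $a_s$ and by the values of $E$ and $\tilde y$ in rounds $1,\dots,t$. The algorithm uses $y$ only through the vectors $\tilde y$. Hence the set $Z$ at step 5 of round $t$ is $\mathcal F_{t-1}$-measurable, and

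$$\tilde y_t=a_sr_{s,t}+(\text{an }\mathcal F_{t-1}\text{-measurable vector})+\nu_t\xi_t .$$

The variable $E_t$ is independent of $a_s$ and $\mathcal F_{t-1}$. By induction and Bayes' rule, $a_s$ given $\mathcal F_t$ is Gaussian with variance $1/J_t$.

Condition on $\mathcal F_{t-1}$, and suppose that round $t$ takes place with $s$ live at step 5. Put

$$z_0=\frac{\|r_{s,t}\|}{\nu_{t-1}\sqrt{J_{t-1}}},\qquad z=z_0e^{ME_t},\qquad q=z_0^{1/M},$$

where $\nu_0=A$. Then $J_t/J_{t-1}=1+z^2$.

We have $z_0\le1$. For $t=1$ this follows from $\sigma|\bar a_s|\le A$. For $t>1$ it follows from $J_{t-1}\ge\|r_{s,t-1}\|^2/\nu_{t-1}^2$, because residual norms never increase. Consequently

$$\mathbb P(z\ge u)\le qu^{-1/M}\quad\text{for all }u>0,\qquad \mathbb P(z\ge2h)=q/e .$$

*The chance of a flag.* Let $\chi$ be the indicator that $s$ is flagged in round $t$. Given $E_t$ as well, $\langle\tilde y_t,u_s\rangle$ is Gaussian with variance $\nu_t^2(1+z^2)$. Whatever its mean, it lies in $(-h\nu_t,h\nu_t)$ with probability at most $2h/(\sqrt{2\pi}\,z)$. For $z\ge2h$ this is less than $0.4$. Therefore

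$$\mathbb E\chi\ge0.6\,q/e\ge0.22\,q .$$

*The growth of $J$.* Put $\theta=1/(20M)$. Integration of the tail bound gives

$$
\begin{aligned}
\mathbb E(1+z^2)^{\theta/2}-1&=\int_0^\infty\mathbb P(z\ge u)\,\theta u(1+u^2)^{\theta/2-1}\,du\\
&\le q\theta\Big(\int_0^1u^{1-1/M}du+\int_1^\infty u^{\theta-1-1/M}du\Big)\\
&\le q\Big(\frac1{20}+\frac1{19}\Big)\le0.11\,q .
\end{aligned}
$$

Since $(1+z^2)^{\theta/2}\ge1$, the two estimates imply

$$\mathbb E\big[(1+z^2)^{\theta/2}e^{-\chi}\big]\le1+0.11\,q-(1-e^{-1})\,0.22\,q\le1 .$$

Consider the process $(J_t/J_0)^{\theta/2}e^{-b_t}$, frozen once $s$ ceases to be live or the algorithm ends. We have shown that it is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays at most $k/\delta$ with probability at least $1-\delta/k$. Taking logarithms proves the lemma. ∎

**Proof of Theorem 1:** Only live indices are added, so the selected vectors are linearly independent. Lemma 1 and the inequality $1+2\log(A/\eta)\le t^*$ give $|Z|\le(t^*N)^2$. Since $MR=\log F=\sqrt{M\log(ep)}$, this equals (2).

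Generate $E_1,\dots,E_{t^*}$ in advance. Each of the following events fails with probability at most $\delta$.

1. The conclusion of Lemma 2 holds for all $s\in S$.
2. $\sum_s|a_s/\bar a_s|\le2k/\delta$. This follows from Markov's inequality.
3. $|\langle\xi,u_j\rangle|\le h/2$ for every live $j$ at step 5 of every round. There are at most $pt^*$ such conditions, and each fails with probability at most $2e^{-h^2/8}=\delta/(pt^*)$.
4. $\sum_{t\le t^*}E_t\ge x$, where $x=\log(A/(\sigma\eta))+20\log(e^2pk/\delta)$. Since $\mathbb Ee^{-E_t}=1/2$, the failure probability is at most $e^x2^{-t^*}\le\delta$.

Assume all four events. We have $Mx\ge\log(AQ/\eta)$, so by event 4 the algorithm ends in a round with $\nu_t\le\eta/Q$.

We prove two claims about every executed round $t$, by induction:

- (i) the total weight at the start of the round is at most $p(1+1/t^*)^{t-1}$;
- (ii) $|\bar a_s|\,\|r_{s,t}\|\le\max(\eta,Q\nu_t)$ for all $s\in S$.

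Claim (i) holds for $t=1$.

*Claim (i) implies claim (ii).* If $s$ is not live, then $|\bar a_s|\,\|r_{s,t}\|\le\eta$. If $s$ is live, its weight $F^{b_{t-1}}$ is at most $ep$, so $b_t\le R+1$. Event 1 then gives

$$|\bar a_s|\,\|r_{s,t}\|\le|\bar a_s|\,\nu_t\sqrt{J_t}=\frac{\nu_t}\sigma\sqrt{J_t/J_0}\le Q\nu_t .$$

*Claim (ii) implies claim (i) for the next round.* If there is a next round, then $\eta<Q\nu_t$. By claim (ii), event 2 and (1),

$$\|\Pi^\perp y\|\le(2k/\delta+B)\,Q\nu_t .$$

By event 3, every flagged index satisfies $|\langle\Pi^\perp y,u_j\rangle|\ge h\nu_t/2\ge\nu_t$. Lemma 1 bounds the total weight of these indices, before reweighting, by

$$\frac WN(2k/\delta+B)^2Q^2=\frac W{t^*F}.$$

Step 6 therefore increases the total weight by at most $W/t^*$. This completes the induction.

In the last round $Q\nu_t\le\eta$, and claim (ii) is the assertion of the theorem. ∎

**Proof of Theorem 2:** For each set of $\min(p,\lfloor D\rfloor+1)$ predictors, apply Fact 1 to an orthonormal basis of their span in the population. Apply it also to the observation noise. A union bound shows that, with probability at least $1-\delta$:

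- the empirical and population norms of every linear combination of at most $D+1$ predictors agree within a factor of $2$;
- the noise column has norm at most $2\omega=B\eta$.

This event does not involve the perturbation. Condition on predictor and noise columns that satisfy it. Normalizing a column rescales $a_s$ and $\bar a_s$ by the same factor, so the input has the form (1) with $2A$ in place of $A$.

Now assume the conclusions of Theorem 1. The residual of $X_s$ on $\boldsymbol X_Z$, with its empirical regression coefficients, involves at most $D+1$ predictors. Hence $|\bar a_s|\operatorname{sd}(X_s\mid\boldsymbol X_Z)\le2\eta$. By the triangle inequality,

$$\operatorname{sd}\Big(\sum_sa_sX_s\,\Big|\,\boldsymbol X_Z\Big)\le\frac{2k}\delta\cdot2\eta=\frac43\,\omega\sqrt\varepsilon .$$

The Gaussian formula for mutual information gives

$$I(T;\boldsymbol X\mid\boldsymbol X_Z)\le\tfrac12\log(1+16\varepsilon/9)\le\varepsilon .$$

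For moderate parameters, $h^2=O(\log p)$ and $M=O(\log\log p)$. Each factor of (2) then has logarithm $O(\sqrt{\log p\,\log\log p})$. ∎

**Proof of Theorem 3:** Assume the conclusions of Theorem 2. Since $2\eta<\alpha\omega$, the set $Z$ contains a copy of every cause. Its columns are linearly independent, so it contains exactly one copy of each.

The density of $1+\sigma g_s$ is less than $1/2$ on $[-1/2,1/2]$. Hence, with probability at least $1-\delta$, we have $|a_s/\bar a_s|\ge\delta/k$ for all $s$.

For $j\in Z$, consider the partial correlation of $T$ and $X_j$ given $\boldsymbol X_{Z\setminus\{j\}}$. It is zero unless $X_j$ is a copy of a cause $X_s$. In that case its absolute value is $c/\sqrt{1+c^2}$, where

$$c=|a_s|\operatorname{sd}(X_s\mid\boldsymbol X_{Z\setminus\{j\}})/\omega\ge\alpha\delta/k .$$

So every nonzero partial correlation has absolute value at least $\alpha\delta/(2k)$.

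A Gaussian sample partial correlation is distributed as an ordinary sample correlation, with the sample size reduced by the number of conditioning variables (Anderson, 2003, Chapter 4). Thus $D+C(k/(\alpha\delta))^2\log(p/\delta)$ new observations estimate all of them with error below $\alpha\delta/(4k)$, with probability at least $1-\delta$. This number of observations is $O(D\log(p/\delta))$, because $D\ge B^2$. Thresholding at $\alpha\delta/(4k)$ leaves exactly one copy of each cause. Almost surely, the other copies are exactly the predictors with proportional data columns.

Finally, a set $Y$ is a Markov blanket if and only if $\sum_sa_sX_s$ lies in the span of $\boldsymbol X_Y$. Unless every $X_s$ lies in that span, this confines $(a_s)$ to a proper subspace, which has probability zero. There are finitely many sets $Y$. So, almost surely, the blankets are exactly the sets that span every cause. For $|Y|\le D$, the strength condition makes this equivalent to containing a copy of every cause. The minimal such sets are those stated. ∎

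**Proof of Theorem 4:** The choice of $n$ gives $\ell=O(\log(p/(\sigma\varepsilon)))$, the stated sample size, and $\tau^2\ge C\ell/(8\varepsilon^2)\ge1$.

Write $Y=y+\tau\xi$, where $y$ is the response column and $\xi$ now has independent standard Gaussian entries. Let $\hat y$ be the Lasso fit and $\rho=Y-\hat y$ the residual. The optimality conditions give

$$|\langle\rho,x_j\rangle|\le\lambda\ \text{ for all }j,\qquad\langle\rho,\hat y\rangle=\lambda\|\beta\|_1. \tag{4}$$

*Size of the output.* By Fact 2 and Gaussian integration by parts,

$$\mathbb E|Z|=(n/\tau^2)\,\mathbb E\langle\tau\xi,\hat y\rangle .$$

Let $\mathcal A$ be the event that $|\langle\tau\xi,x_j\rangle|\le\lambda/2$ for all $j$. Its complement has probability at most $2pe^{-\ell}=n^{-2}$. On $\mathcal A$, (4) and $\|y\|=1$ give

$$2\langle\tau\xi,\hat y\rangle\le\lambda\|\beta\|_1=\langle y,\hat y\rangle-\|\hat y\|^2+\langle\tau\xi,\hat y\rangle\le\tfrac14+\langle\tau\xi,\hat y\rangle .$$

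Hence $\langle\tau\xi,\hat y\rangle\le1/4$ on $\mathcal A$.

Off $\mathcal A$, use $\|\hat y\|\le\|Y\|\le1+\tau\|\xi\|$, which also follows from (4). Since $\mathbb E\|\xi\|^2=1$ and $\mathbb E\|\xi\|^4\le3$, the Cauchy–Schwarz inequality bounds the contribution of this event to $\mathbb E|Z|$ by $3$. Therefore

$$\mathbb E|Z|\le\frac n{4\tau^2}+3=\frac{2\ell}{\lambda^2}+3. \tag{5}$$

*Reconstruction in the sample.* Condition on the sampled predictors and causes, and on all effects except $a=a_i$. Let $c$ be the column of values of $H_i$, and put $v=\sum_j\gamma_jx_j$. Define

$$U(a)=\mathbb E\big[\langle\rho,v\rangle\mid a\big].$$

By (4), $|U(a)|\le\lambda\|\gamma\|_1$.

The responses $y_t$ are independent, and the mean of $y_t$ is affine in $a$ with slope $c_t$. Thus $U$ is a polynomial, and

$$U'(a)=\sum_tc_t\cdot\tfrac12\Big(\mathbb E[\langle\rho,v\rangle\mid a,\,y_t=1]-\mathbb E[\langle\rho,v\rangle\mid a,\,y_t=-1]\Big).$$

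By Fact 2, the derivative of $\langle\rho,v\rangle$ in $Y_t$ is $(\Pi^\perp v)_t/n$ almost everywhere. Each half-difference above is the expectation of this derivative when $y_t$ is replaced by a uniform variable on $[-1,1]$.

Let $m_t$ be the density of $Y_t$ after this replacement divided by its actual density, evaluated at $Y_t$. Writing $cm$ for the entrywise product, we obtain

$$U'(a)=\mathbb E\big[\langle\Pi^\perp v,\,cm\rangle\mid a\big].$$

Averaging over $a$ gives

$$\mathbb E\langle\Pi^\perp v,\,cm\rangle=\frac{U(\sigma)-U(-\sigma)}{2\sigma}\le\frac{\lambda\|\gamma\|_1}\sigma. \tag{6}$$

Both densities of $Y_t$ are mixtures of Gaussians with variance $\tau^2$ and means in $[-1,1]$. By joint convexity of the $\chi^2$-divergence,

$$\mathbb E(m_t-1)^2\le e^{4/\tau^2}-1\le\varepsilon/2. \tag{7}$$

Expanding a square and then completing one gives

$$
\begin{aligned}
\|\Pi^\perp c\|^2&=\|\Pi^\perp(c-v)\|^2+2\langle\Pi^\perp v,c\rangle-\|\Pi^\perp v\|^2\\
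&\le\|c-v\|^2+2\langle\Pi^\perp v,\,cm\rangle+\|c(m-1)\|^2 .
\end{aligned}
$$

Take expectations, use (6), (7) and $|c_t|\le1$, and remove the conditioning. The result is

$$\mathbb E\|\Pi^\perp c\|^2\le\mathbb E(H_i-\gamma\cdot\boldsymbol X)^2+\varepsilon\|\gamma\|_1+\varepsilon/2. \tag{8}$$

*Reconstruction in the population.* Take the least squares fit of $c$ on the selected columns and clip it to $[-1,1]$. Its empirical error is at most $\|\Pi^\perp c\|^2$. Its population error is an upper bound for the mean conditional variance of $H_i$ given $\boldsymbol X_Z$. By Fact 3 and Jensen's inequality, the expected gap between the two errors is

$$O\Big(\sqrt{(\mathbb E|Z|+1)\,\ell/n}+1/n\Big).$$

By (5), this is at most $\varepsilon/2$ when the constant in the choice of $n$ is large enough. Together with (8), this proves (3). ∎

**Proof of Corollary 1:** The response is independent of $\boldsymbol X$ given $\boldsymbol H$. Hence $I(T;\boldsymbol X\mid\boldsymbol X_Z)\le I(T;\boldsymbol H\mid\boldsymbol X_Z)$. The right side is at most the sum of the conditional entropies of the $H_i$ given $\boldsymbol X_Z$.

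The best guess of a variable with values in $\{-1,1\}$ errs with probability at most half its variance. Suppose that $\mathbb E\operatorname{Var}(H_i\mid\boldsymbol X_Z)\le2v\le1$. By concavity of the binary entropy, the expected conditional entropy of $H_i$ is then at most $v\log(e/v)$.

For (a), take $\gamma$ in (3) to be a coordinate vector. This gives the variance bound with $v=\varepsilon$.

For (b), fix a group. Let $\gamma'$ equal $G\gamma_i$ on the group and zero elsewhere. Over the random assignment, $\mathbb E\|\gamma'\|_1\le L$. For each value of $\boldsymbol X$, the variable $\gamma'\cdot\boldsymbol X$ has mean $\gamma_i\cdot\boldsymbol X$ and variance at most $G\|\gamma_i\|_2^2\le\varepsilon$. Apply (3) within the group and average over the assignment. This gives $\mathbb E\operatorname{Var}(H_i\mid\boldsymbol X_Z)\le2\varepsilon+\varepsilon(1+L)=2v$. ∎
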